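# Planar hidden Potts models whose maximum likelihood estimate is cryptographically hard to compute from typical data

Claude

*Autonomous unpublished manuscript*

**Abstract** Likelihood inference for hidden Markov random fields faces two obstacles: the normalizing factor of the latent field and the sum over unobserved labels. We show that the second can be insurmountable by itself, even when every pixel is observed and the data come from the fitted model. We construct three-label, nearest-neighbor, ferromagnetic Potts fields on subsets of the square lattice, with a large constant coupling, bounded site-dependent external fields and one unknown regression coefficient. They are observed in Gaussian noise of sufficiently large constant variance. The normalizing factor has a closed form, and the maximum likelihood estimate is asymptotically normal with nearly the complete-data precision. Nevertheless, if one-way functions secure against polynomial-size circuits exist, no polynomial-time algorithm comes within $A$ of the maximal log-likelihood with probability above $\alpha$, on average over the parameter. Here $A$ and $\alpha$ are arbitrary, and the constants of the model depend on them. Under the same assumption, computing posterior probabilities and sampling from the posterior are also infeasible. For a related family we prove, with no complexity assumption, that local Markov chain samplers need $\exp(n^c)$ steps on $n$ pixels.

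**Keywords** Average-case complexity · Expectation maximization · Markov chain Monte Carlo · Markov random fields · Potts model

## 1 Introduction

A hidden Potts model describes an image by a Markov random field (MRF) of labels, each seen through independent noise (Besag, 1986). In applications the lattice is often irregular, and covariates or an anatomical atlas make the external field vary between pixels. Zhu, Gu and Peterson (2007) proposed a stochastic approximation EM (SAEM) algorithm for the maximum likelihood estimate in such models. It runs one Markov chain for the normalizing factor and another for the conditional distribution of the labels. Their convergence theorem concerns a fixed lattice. It leaves open whether this algorithm, or any other, succeeds in a time polynomial in the number of pixels.

Known guarantees for the conditional chain need extra conditions. Examples are weak coupling (Lin et al., 2026), two labels above the critical temperature (Ding et al., 2023), and spatial mixing in an independent random field (El Alaoui et al., 2026). In the other direction, several problems for planar spin systems are NP-hard (Barahona, 1982; Boykov et al., 2001; Guo and Zhang, 2026). However, those are worst-case results. Data drawn from the model contain a noisy copy of a configuration that is itself an exact posterior sample, so they might always make the computation easy.

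Other negative results do not exclude this possibility. Bogdanov et al. (2008) use sites that are never observed. Gupta et al. (2024) and Bruna and Han (2024) use incomplete or ill-conditioned measurements. Montanari and Vu (2025) treat Gaussian denoising, but for sparse low-rank matrices under a specific hardness conjecture. The conditional phase transition of Rebeschini and van Handel (2015) rests on a symmetry that the observations cannot break.

We show that typical data need not help, even with nearest-neighbor interactions in the plane and an observation at every pixel. Our models have three labels, an irregular lattice, bounded site-dependent fields, and a coupling and noise variance that are large constants. Theorem 1 shows that such a model can carry out any efficient randomized computation so that the noisy image reveals its output and conceals its random bits. Assuming one-way functions, we obtain models with these properties:

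- The data retain almost all of the complete-data Fisher information, but polynomial-time estimators can use only a small fraction of it. No such estimator approximates the maximum likelihood estimate on the scale of its standard error (Theorem 2).
- The E-step is infeasible, although the latent field has an explicit normalizing factor and an exact linear-time sampler (Theorem 3).

Theorem 4 gives an unconditional lower bound for Gibbs and Metropolis samplers.

Several ingredients are borrowed. The protection of circuits against leakage is due to Ishai et al. (2003) and Ajtai (2011), and its recursive form, based on multiparty protocols, to Ananth et al. (2018). The passage from noisy observations to randomly exposed values is that of Duc et al. (2014). Hierarchical error correction on a line appears in Gács (1986), and we follow the level-by-level accounting of Aliferis et al. (2006). Encoding circuits in ground states is also well established (Barahona, 1982; De las Cuevas and Cubitt, 2016). Our task is to withstand thermal errors and observation simultaneously, inside a planar Potts field with bounded interactions and an exactly known normalizing factor.

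## 2 Hidden Potts models

### 2.1 Definition

Let $S\subset\mathbb Z^2$ have $n$ sites, of which $s_1,\dots,s_m$ are *marked*. For labels $b(s)\in\{1,2,3\}$, put $x_i=1[b(s_i)=2]$. The latent field has the distribution

$$
p(b\mid\theta)=\exp\Big\{\beta\sum_{s\sim t}1[b(s)=b(t)]+\sum_{s\in S}a_s(b(s))+\theta\sum_{i=1}^m x_i-\log C(\theta)\Big\}, \tag{1}
$$

where $s\sim t$ ranges over all nearest-neighbor pairs in $S$. The coupling $\beta>0$ and the fields $a_s$ are known, and $|a_s|\le K$. The only unknown is $\theta\in[-1,1]$, the coefficient of the binary covariate that indicates the marked sites. We observe

$$
y(s)=b(s)+\sigma\epsilon(s),\qquad s\in S, \tag{2}
$$

where $\sigma$ is known and the $\epsilon(s)$ are independent standard normal variables, independent of $b$. The constants $\beta$, $K$ and $\sigma$ never depend on $n$.

We write $L(\theta)$ for the likelihood of $y$ and $\hat\theta$ for its maximizer. The Fisher informations of $y$ and of $b$ are $I(\theta)$ and $I_c(\theta)$. We also put $q(\theta)=e^\theta/(2+e^\theta)$, so that $q'=q(1-q)\in[1/8,1/4]$ on $[-1,1]$.

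### 2.2 Efficient algorithms and two results from cryptography

An algorithm is *efficient* if it is given by randomized Boolean circuits of polynomial size. It may read polynomially many digits of each real input. This covers SAEM and Monte Carlo EM with any samplers, gains and starting values, provided the total work is polynomial. Our simulators use finitely many real constants and Gaussian distribution functions. Keeping polynomially many digits changes their output by an exponentially small amount in total variation, which we suppress.

Theorems 2 and 3 use the following standard assumption.

**Assumption (OW).** There is a one-way function secure against efficient algorithms.

By Håstad et al. (1999), (OW) yields a polynomial-time map $G:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$ with this property: no efficient test distinguishes $G(r)$, for uniform $r$, from a uniform string with advantage more than $\kappa^{-j}$, for any fixed $j$ and all large $\kappa$.

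The second result is unconditional. It is due to Ben-Or, Goldwasser and Wigderson (1988), and a complete proof is in Asharov and Lindell (2017). Broadcast is implemented as in Pease et al. (1980).

**BGW theorem.** *Let $d>3t$, and let $\mathbb F$ be a finite field with more than $d$ elements. Let $\Phi$ map the inputs of $d$ parties, together with finitely many uniform elements of $\mathbb F$, to an output for each party. There is a protocol for $\Phi$, with private channels, a fixed number of rounds and uniform elements of $\mathbb F$ as coins, that has the following property.*

*For every coalition of at most $t$ parties there is a simulator that runs any strategy of the coalition once, as a subroutine. The simulator sees only the coalition's inputs, gives substitutes for them to $\Phi$, and receives only the coalition's outputs. For every input vector, the joint law of the strategy's view and the other parties' outputs is exactly the same as in the protocol.*

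We apply this theorem to finitely many fixed maps, so all protocols and simulators have constant size.

## 3 Construction of the latent field

### 3.1 Circuits and adversaries

Let $\mathbb F$ be the field with $3^5$ elements, identified with $\{1,2,3\}^5$. A *circuit* $\Gamma$ consists of a row of registers, with values in $\mathbb F$, and a sequence of time steps. Each step partitions the row into single registers and adjacent pairs, and applies a *gate* to each part. A gate is any function of the contents of its registers and one fresh uniform element of $\mathbb F$. It may also have one *terminal*, through which it receives an input bit or delivers an output bit. There are finitely many kinds of gates.

A *wire* is a register at a given time. Thus a gate has at most four wires, and a wire belongs to at most two gates. The initial wires carry independent uniform values, and we require the gates of the first step to ignore them. Gates are evaluated one at a time, in a specified order compatible with the wires.

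Let $B$ be a set of wires and terminals. An *adversary on $B$* is a randomized algorithm with memory that knows $B$. It sees the value of each element of $B$ when that value is written, and may replace it before it is read. At the end it returns an output $y$. In our application a single adversary will account for both the thermal fluctuations of the Potts field and the noisy image.

### 3.2 The basic encoding step

Fix 97 distinct nonzero elements of $\mathbb F$. A *sharing* of $z\in\mathbb F$ lists the values at these points of a uniformly chosen polynomial of degree at most 32 with constant term $z$. Any 32 shares are uniform, whatever $z$ is. Two distinct polynomials differ in at least 65 of the positions. Hence *decoding*, which returns the constant term of a nearest polynomial under a fixed rule for ties, corrects any 32 altered shares.

For a gate $g$, define a map $\Phi_g$ for 97 parties. Party $i$ supplies the $i$th share of each register on which $g$ depends. The map decodes these words, applies $g$, and draws fresh sharings of the results. Party $i$ receives the $i$th share of each result. Party 1 supplies or receives the terminal bit, if there is one. We take the BGW protocol for $\Phi_g$ with $t=16$.

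Every function over $\mathbb F$ is a polynomial, and adjacent registers can be swapped. The protocol can therefore be written, round after round, as a circuit, which we call the *gadget* of $g$. After padding, every gadget has $H$ steps and uses a block of $W$ registers for each register of $g$. At its beginning and end, the shares occupy the first 97 registers of a block. We call these wires the *carriers*. Registers that are not needed as inputs are reset to zero in the first step, and registers other than carriers are zero at the end.

Each wire of a gadget is *owned* by the party that holds its content in the current round. A message changes owner at the end of the round, and idle wires and the terminal belong to party 1. Reading and replacing some wires is then a particular strategy of the coalition of their owners. Let $V$ bound the number of wires in a gadget, including its first and last layers. The numbers $H$, $W$ and $V$ are absolute constants.

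Replacing every gate of $\Gamma$ by its gadget gives a circuit $\Gamma^*$. We evaluate it gadget by gadget in the order of $\Gamma$, and by time within each gadget. Given a set $B^*$ of wires and terminals of $\Gamma^*$, call a gadget *broken* if at least 16 of its wires lie in $B^*$. Define a set $B=\rho(B^*)$ in $\Gamma$ to consist of

- all wires of the gates whose gadgets are broken, and
- the terminals of the gates whose gadgets contain any element of $B^*$.

**Lemma 1.** *For every adversary $\mathcal A^*$ on $B^*$ there is an adversary $\mathcal A$ on $B$ that runs $\mathcal A^*$ once and performs $O(|\Gamma^*|)$ further operations. For any input bits, the two executions can be coupled so that:*

(a) *the two adversaries return the same $y$;*

(b) *each output terminal outside $B$ has the same value in both;*

(c) *for each noninitial wire $w\notin B$, the carriers of $w$ agree with a sharing of the value of $w$ outside a set of at most 32 positions, and this set contains all carriers that lie in $B^*$.*

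*Proof.* In an unbroken gadget, the elements of $B^*$ are owned by at most 16 parties, counting the owner of the terminal. Replace each unbroken gadget in turn by $\Phi_g$ and the BGW simulator for this coalition. The BGW identity holds for every input vector and every state of $\mathcal A^*$. These replacements therefore preserve the joint law of the adversary's view and the outputs of all parties outside the coalitions. We now describe how $\mathcal A$ produces the modified execution from an execution of $\Gamma$.

Let $w\notin B$ be noninitial. The gadgets that write and read $w$ are unbroken, so their two coalitions hold at most 32 of its shares. These shares are uniform independently of the value of $w$, and $\mathcal A$ draws them itself. Whatever the coalitions substitute for them, decoding returns the value of $w$. So $\mathcal A$ needs neither to see nor to change $w$. For the coupling, we draw the remaining shares from their conditional law, which gives (c).

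For $w\in B$, the adversary $\mathcal A$ keeps the entire word of 97 shares. If the writing gadget is unbroken, it reads the value of $w$ and draws a sharing of it. If the reading gadget is unbroken, it applies the substitutions made by the coalitions, decodes the word, and writes the result on $w$.

If a gadget is broken, all wires of its gate, and its terminal if any, lie in $B$. Then $\mathcal A$ holds all of the gadget's inputs. It runs the gadget itself and disregards the result of the gate in $\Gamma$.

If the terminal of an unbroken gadget's gate lies in $B$, then $\mathcal A$ reads it and acts for party 1, replacing an input bit by the bit that party 1 supplies. If the terminal is outside $B$, the coalition is empty and the bit passes unchanged. Finally, the initial wires are uniform and ignored, so $\mathcal A$ can draw them itself. This reproduces the modified execution exactly and gives (a) and (b). □

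Call a random set $B$ *$p$-sparse* if $P(A\subset B)\le p^{|A|}$ for every set $A$ of wires.

**Lemma 2.** *If $B^*$ is $p$-sparse and $Vp\le1$, then $\rho(B^*)$ is $2V^2p^2$-sparse.*

*Proof.* If $A\subset\rho(B^*)$, each wire of $A$ belongs to a gate with a broken gadget. There are at most $2^{|A|}$ ways to select one gate for each wire, and each selection contains at least $|A|/4$ distinct gates. At least $|A|/8$ of these occur at times of the same parity, so their gadgets have disjoint sets of wires. By a union bound, $j$ such gadgets are all broken with probability at most $(Vp)^{16j}$. Thus $P(A\subset\rho(B^*))\le 2^{|A|}(Vp)^{2|A|}$. □

### 3.3 Gates as Potts tiles

We represent a gate $g$ by a set $S_g$ of pixels in a rectangle of height $\ell$ and of width $\ell$ per register. Each incoming wire is represented by five equally spaced *port* pixels on the bottom side, and each outgoing wire by five on the top side. No other pixel lies on the boundary of the rectangle, and no two ports are adjacent. A terminal is represented by one further port in the interior. For an input the bit is $1[\text{label}=2]$, and for an output the label is one plus the bit.

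Let $u$ and $v$ denote the labels of the incoming and outgoing ports. The gate defines transition probabilities $P_g(u,v)$. Given $\beta$ and fields on $S_g$, put

$$
T_g(u,v)=\sum\exp\Big\{\beta\sum_{s\sim t}1[b(s)=b(t)]+\sum_{s\in S_g}a_s(b(s))\Big\},
$$

where the outer sum is over the labelings of $S_g$ with port labels $(u,v)$.

**Lemma 3.** *There are $\ell$ and sets $S_g$ with the following property. For every $\gamma\in(0,1)$, one can choose $\beta$ and fields such that, for all $g$, $u$ and $v$,*

$$
\sum_{v'}T_g(u,v')=1,\qquad T_g(u,v)\ge(1-\gamma)P_g(u,v). \tag{3}
$$

*Proof.* Let $\Omega_g=\{(u,v):P_g(u,v)>0\}$.

*Step 1: a planar pairwise energy.* Take a NAND network that computes, from the indicators of the port labels, the indicator $z_\omega$ of each $\omega\in\Omega_g$ and the disjunction of the $z_\omega$. Draw it in the rectangle, and replace each crossing by the planar NAND crossover of Goldschlager (1977).

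Treat every port and every node as a variable with three labels. At a node, label 2 means one, label 1 means zero, and label 3 counts as zero and is penalized. Penalize any disagreement between a port and its indicators, and penalize the value zero of the disjunction. For each constraint $z=\mathrm{NAND}(z',z'')$, add the penalty

$$
z'z''-2(1-z)(z'+z'')+3(1-z),
$$

which is zero when the constraint holds and at least one otherwise.

The total penalty is a sum of single-variable and pair terms. Its interaction graph is planar, since each NAND constraint becomes a triangle. Its minimizers correspond one to one with $\Omega_g$. After a shift and a positive scaling, it is a sum of terms $-\varepsilon1[X=c]$ and $-\varepsilon1[X=c]1[X'=c']$, with positive coefficients $\varepsilon$ whose total is less than $1/2$.

*Step 2: ferromagnetic pixels.* The multigraph with one edge for each pair term is planar. For large $\ell$ we can therefore represent each variable by a connected patch of pixels, and each pair term by a path of $J\ge2$ pixels joining two patches, with no other adjacencies. The patch of a port variable contains its port.

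Consider the term $-\varepsilon1[X=c]1[X'=c']$, and choose a label $d\notin\{c,c'\}$. Allow the labels $\{c,d\}$ at the first pixel of the path and $\{c',d\}$ at the others. Give the remaining label a cost so large that no minimizer uses it. Let $\zeta_i$ indicate that the $i$th pixel does not have label $d$. The indicator that pixels $i$ and $i+1$ disagree is then $\zeta_i+\zeta_{i+1}-\nu_i\zeta_i\zeta_{i+1}$, with $\nu_i\in\{1,2\}$.

Let $e$ and $e'$ be the labels of the patch pixels at the two ends. By adding single-pixel terms to the number of disagreeing neighbors along the path, we obtain

$$
\zeta_1\{1[e\ne c]+1[e=d]\}+\sum_{i<J}\frac{\nu_i}{2}|\zeta_i-\zeta_{i+1}|+\zeta_J\{1[e'\ne c']+1[e'=d]\}-\varepsilon\zeta_1 .
$$

This is positive for nonconstant $\zeta$. Its unique minimizer is $\zeta\equiv1$ if $(e,e')=(c,c')$ and $\zeta\equiv0$ otherwise. Its minimum is $-\varepsilon1[e=c]1[e'=c']$.

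Place each single-variable term at one pixel of its patch. A nonconstant patch costs at least one, while all negative terms together contribute less than $1/2$ in absolute value. So patches are constant in every minimizer. We have built an energy

$$
\mathcal E(b)=\sum_{s\sim t}1[b(s)\neq b(t)]+\sum_s c_s(b(s))
$$

whose minimizers correspond one to one with $\Omega_g$. Shift it so that its minimum is zero.

*Step 3: exact normalization.* Choose the fields so that the exponent in $T_g$ is

$$
-\beta\mathcal E(b)+\sum_{\omega=(u,v)\in\Omega_g}\{\log P_g(u,v)+\lambda_u\}\,z_\omega ,
$$

where $z_\omega$ is read at one pixel of its patch and each $\lambda_u\in[-\gamma,\gamma]$. The minimizers of $\mathcal E$ contribute exactly $e^{\lambda_u}P_g(u,v)$ to $T_g(u,v)$. The other labelings contribute an amount that tends to zero as $\beta\to\infty$, uniformly in $\lambda$. For large $\beta$, the continuous map

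$$
\lambda\longmapsto\Big(\lambda_u-\log\sum_vT_g(u,v)\Big)_u
$$

thus sends the cube into itself. By Brouwer's theorem it has a fixed point, and (3) holds there. One value of $\beta$ serves all of the finitely many gates. □

### 3.4 The embedding theorem

Let $f(x,r)$ be a Boolean function of a bit $x$ and a string $r$, with any number of output bits. We compare the hidden Potts model with the following *ideal experiment*, which involves a simulator that does not know $\theta$.

*Stage I.* Draw $x$ with $P(x=1)=q(\theta)$. The simulator tosses its coins. With probability at most $\eta$ they tell it to ask for $x$, in which case it sees $x$ and chooses a bit $x'$. Otherwise it sees nothing, and $x'=x$.

*Stage II.* Draw $r$ uniformly. The simulator sees $f(x',r)$ and returns an image $y$.

**Theorem 1.** *For every $\eta\in(0,1/32)$ there are $\beta$, $K$ and $\sigma_0$ with the following property. Let $\sigma\ge\sigma_0$, let $N$ be sufficiently large, and let $f$ be computed by a Boolean network of size at most $N$. Then one can construct, in polynomial time, a field (1) that does not depend on $\sigma$, has one marked site, and has $N\le n\le N^{c_0}$ for an absolute constant $c_0$. It satisfies:*

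(a) *$C(\theta)=2+e^\theta$, and $b$ can be sampled exactly in $O(n)$ operations.*

(b) *There are an efficient simulator, a function $\hat f$ of the image, and functions $D_1,\dots,D_N$ of the labels on pairwise disjoint sets of sites, for which the following holds. For every $\theta$, the model can be coupled with the ideal experiment so that, outside an event of probability $2^{-N}$, both have the same $x$ and $y$, and*

$$
\hat f(y)=f(x',r),\qquad D_1(b)=\dots=D_N(b)=r .
$$

*Proof. The circuits.* Take a circuit $\Gamma$ of size polynomial in $N$ that acts as follows.

1. It reads $x$ through a terminal in its first step.
2. It generates each bit of $r$ as the parity of a sum of $N$ uniform digits in $\{0,\dots,242\}$, so that the bias is at most $243^{-N}$.
3. It holds $r$ in its registers for $N$ steps and computes $f$.
4. In its last step it delivers $N^2$ copies of each output bit, through single-register gates at least five registers apart.

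Let $k=\lceil\log_2(2N)\rceil$, $\Gamma_k=\Gamma$ and $\Gamma_{j-1}=\Gamma_j^*$. The size of $\Gamma_0$ is of order $(WH)^k|\Gamma|$, which is polynomial in $N$ with an absolute exponent.

*The field.* Replace the gates of $\Gamma_0$ by the tiles of Lemma 3, with time running upward. Identify the ports that represent the same wire, and add their fields. Every adjacent pair of pixels then lies in exactly one tile. Add $-\log3$ to the field at each initial port, and mark the port of the input terminal.

By (3), summing out the tiles in reverse order gives a factor of one for each tile. Thus $C(\theta)=2+e^\theta$. To sample $b$, draw the initial ports uniformly and the marked label with weights $(1,e^\theta,1)$. Then draw each tile given its incoming ports. This proves (a).

*The image as an adversary.* By (3), $T_g=(1-\gamma)P_g+\gamma Q_g$ for a transition matrix $Q_g$. We may therefore regard each gate as *faulty* with probability $\gamma$, independently, in which case it uses $Q_g$.

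Let $\phi_c$ be the $N(c,\sigma^2)$ density, and write

$$
\phi_c=(1-\delta)\phi_*+\delta\tilde\phi_c,\qquad (1-\delta)\phi_*=\min(\phi_1,\phi_2,\phi_3),
$$

where $\phi_*$ and $\tilde\phi_c$ are densities. Here $\delta\to0$ as $\sigma\to\infty$. We may regard each pixel as *exposed* with probability $\delta$, independently. The observation at an unexposed pixel is drawn from $\phi_*$, whatever its label.

Assign each pixel to one tile that contains it. Call a gate *touched* if it is faulty or one of its pixels is exposed. Gates are touched independently of one another and of $x$, with probability at most $\tau=\gamma+6\ell^2\delta$. Let $B_0$ consist of the wires and terminals of the touched gates.

The port labels and $y$ are now generated by an execution of $\Gamma_0$ with an efficient adversary on $B_0$. At a faulty gate, this adversary replaces the outputs by a draw from $Q_g$. At every touched gate, it draws the interior labels given the ports, and then the observations. If it needs the marked label when $x=0$, it chooses 1 or 3 uniformly. All other observations are drawn from $\phi_*$.

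*Reduction to $\Gamma$.* The selection argument in Lemma 2 shows that $B_0$ is $p$-sparse with $p=2\tau^{1/4}$. Choose $\gamma$ and $\sigma_0$ so that $2V^2p\le1/2$ and $(2V+1)p\le\eta$. This fixes $\beta$ and $K$. By Lemma 2, the set $B_j=\rho(B_{j-1})$ is $p_j$-sparse with

$$
p_j\le 2^{1-2^j}p .
$$

Hence $B_k$ contains a wire with probability at most $N^{O(1)}2^{-2N}$. A terminal lies in $B_k$ only if its counterpart lies in $B_0$, or if for some $j<k$ the gadget that holds it in $\Gamma_j$ has a wire in $B_j$. This has probability at most $p+V\sum_jp_j\le\eta$.

Apply Lemma 1 $k$ times and join the couplings. The result is an efficient adversary on $B_k$ that returns the same $y$. When $B_k$ contains no wire, this adversary sees and changes $x$ only if the input terminal lies in $B_k$. Apart from that, it sees only copies of bits of $f(x',r)$. Together with the drawing of $B_0$, it is the required simulator. If $B_k$ contains a wire, the simulator returns an arbitrary image.

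*Recovering $r$.* Decode the port labels recursively, from level 0 to level $k$. By Lemma 1(c) and induction on $j$, this gives the value of every noninitial wire of $\Gamma_j$ outside $B_j$. Decoding the wires that hold $r$ at $N$ different times defines $D_1,\dots,D_N$.

*Recovering $f$.* Whether a wire lies in $B_j$ depends only on $B_{j-1}$ within its own register of $\Gamma_j$ and the two neighboring ones. Since $1+W+\dots+W^{k-1}<W^k$, the events that different output terminals lie in $B_k$ depend on disjoint sets of gates of $\Gamma_0$. They are therefore independent.

Fix an output bit. By Hoeffding's inequality, at most $N^2/8$ of its terminals lie in $B_k$, except with probability $e^{-cN^2}$. By Lemma 1(b), each of the others has the label one plus that bit. The mean of the noise over its $N^2$ pixels is less than $1/4$ in absolute value, except with probability $2e^{-N^2/(32\sigma^2)}$. Comparing the mean of these observations with $3/2$ thus recovers the bit, and this defines $\hat f$.

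The exceptional probabilities, including the cost of making $r$ exactly uniform, total less than $2^{-N}$ for large $N$. □

## 4 Applications

### 4.1 Maximum likelihood estimation

Assume (OW), and fix $\eta\in(0,1/32)$ and $\varepsilon>0$. For $r\in\{0,1\}^{2\kappa}$, define

$$
f(1,r)=r,\qquad f(0,r)=G(r_1,\dots,r_\kappa).
$$

This is the familiar way to conceal a bit with a pseudorandom generator (compare Naor, 1991). Apply Theorem 1 with $N\ge\kappa$ polynomial in $\kappa$. Let $\mathcal M_m$ be the model made of $m$ nonadjacent translates of the resulting field. We take $\kappa=\lceil m^{h}\rceil$, with $h>0$ so small that $n\le m^{1+\varepsilon}$ for large $m$. Then

$$
C(\theta)=(2+e^\theta)^m,\qquad I_c(\theta)=mq(\theta)\{1-q(\theta)\},
$$

and the latent field has an exact linear-time sampler. Throughout, $\sigma\ge\sigma_0$ is fixed. Put $\pi_i=P_\theta(x_i=1\mid y)$.

**Lemma 4.** *In $\mathcal M_m$ the following hold.*

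(a) *For large $m$ and all $\theta$, $E_\theta\min(\pi_i,1-\pi_i)\le2\eta$.*

(b) *Let $\theta$ be fixed or uniform on $[-1,1]$. There is an image $y^\circ$ such that no efficient test distinguishes $(\theta,x,y)$ from $(\theta,x,y^\circ)$ with advantage more than $o(1)$. It is a function of $(x_i)_{i\in\mathcal J}$ and of coins independent of $(\theta,x)$. The coins determine $\mathcal J$, which contains each $i$ independently with probability at most $\eta$.*

*Proof.* (a) Guess $x_i=0$ exactly when $\hat f$, computed on the $i$th translate, lies in the range of $G$. A uniform string lies in this range with probability at most $2^{-\kappa}$. By Theorem 1, the guess is wrong with probability at most $\eta+2^{-\kappa}+2^{-N}\le2\eta$. The Bayes rule does at least as well.

(b) Replace every translate by its ideal experiment, at a cost $m2^{-N}=o(1)$ in total variation. Let $\mathcal J$ be the set of simulators that ask for their bit. Now replace the strings shown in Stage II by uniform strings, one translate at a time. A step changes nothing when $x_i'=1$. When $x_i'=0$, it replaces $G$ of a fresh seed by a uniform string. The rest of the experiment is efficient, and $m$ is polynomial in $\kappa$. So each step changes the acceptance probability of an efficient test by $o(1/m)$. The final image is $y^\circ$. □

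**Theorem 2.** *Assume* (OW). *The models $\mathcal M_m$ have the following properties as $m\to\infty$.*

(a) *For every $\theta\in(-1,1)$, we have $I(\theta)\ge(1-16\eta)I_c(\theta)$ for large $m$, and $I(\theta)^{1/2}(\hat\theta-\theta)$ converges in distribution to $N(0,1)$.*

(b) *Let $\theta$ be uniform on $[-1,1]$. For every efficient algorithm with output $\tilde\theta(y)\in[-1,1]$ and every $u>0$,*

$$
\limsup_{m\to\infty}P\big(\sqrt m\,|\tilde\theta-\theta|\le u\big)\le c_1u\sqrt\eta ,
$$

*where $c_1$ is an absolute constant.*

(c) *Given $A>0$ and $\alpha>0$, let $\eta$ be sufficiently small. Then, with $\theta$ uniform, every such algorithm satisfies*

$$
P\big\{\log L(\tilde\theta)\ge\log L(\hat\theta)-A\big\}\le\alpha\qquad\text{for all large } m .
$$

*Proof.* (a) Let $q_0$ be the value of $q$ at the true parameter. The score is $\sum_i(\pi_i-q_0)$, and the $\pi_i$ are independent and identically distributed. By Lemma 4(a),

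$$
I(\theta)/m=\operatorname{Var}\pi_i=q_0(1-q_0)-E\{\pi_i(1-\pi_i)\}\ge(1-16\eta)\,q_0(1-q_0).
$$

Put $U_i=(\pi_i-q_0)/\{q_0(1-q_0)\}$. These variables are centered and bounded by 8, and their variance $v_m$ lies in $[2,8]$. As a function of $q$, the log-likelihood ratio is

$$
\Lambda(q)=\sum_i\log\{1+(q-q_0)U_i\},
$$

which is concave. With $Z_m=m^{-1/2}\sum_iU_i$, Taylor's formula gives

$$
\Lambda(q_0+u/\sqrt m)=uZ_m-u^2v_m/2+o_P(1), \tag{4}
$$

uniformly for bounded $u$. By concavity, $\sqrt m\{q(\hat\theta)-q_0\}=Z_m/v_m+o_P(1)$. Lindeberg's theorem and the delta method complete the proof of (a).

(b) By Lemma 4(b) we may replace $y$ by $y^\circ$. Condition on all coins, and put $j=|\mathcal J|$. Then $\tilde\theta$ is a function of $j$ Bernoulli variables. For each of their patterns, the event restricts $\theta$ to an interval of prior probability at most $u/\sqrt m$. Its conditional probability is therefore at most

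$$
\frac u{\sqrt m}\sum_{l=0}^j\max_\theta\binom jl q(\theta)^l\{1-q(\theta)\}^{j-l}\le\frac{c_1u\sqrt{j+1}}{\sqrt m},
$$

because each binomial probability is at most $c_1/\sqrt{j+1}$. Since $Ej\le\eta m$, Jensen's inequality gives (b).

(c) Let $u^2>A$. By (4) and Chebyshev's inequality, both values $\Lambda(q_0\pm u/\sqrt m)$ are below $-A$, except with probability $8u^2/(u^2-A)^2+o(1)$. Choose $u$, depending only on $A$ and $\alpha$, so that the first term is at most $\alpha/3$.

When both values are below $-A$, concavity confines the set $\{\Lambda\ge-A\}$ to $|q-q_0|<u/\sqrt m$. The event in (c) then implies $\sqrt m|\tilde\theta-\theta|\le8u$. Integrate over $\theta$, apply (b), and take $\eta$ so small that $8c_1u\sqrt\eta\le\alpha/3$. □

### 4.2 The E-step and segmentation

The difficulty remains when the parameter is known. Take $\theta=\log2$, so that the $x_i$ are fair bits.

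**Theorem 3.** *Assume* (OW), *and consider $\mathcal M_m$ at $\theta=\log2$.*

(a) *For large $m$, the Bayes rule for $x_i$ errs with probability at most $2\eta$. Every efficient rule errs with probability at least $(1-\eta)/2-o(1)$.*

(b) *Every efficient approximation $\tilde\pi_i\in[0,1]$ satisfies $E|\tilde\pi_i-\pi_i|\ge1/2-5\eta$ for large $m$.*

(c) *For every efficient sampler, the expected total variation distance between its output law given $y$ and $p(b\mid y,\theta)$ tends to one.*

*Proof.* Given $y^\circ$ and $\mathcal J$, the bits $x_i$ with $i\notin\mathcal J$ are independent and fair. Part (a) thus follows from Lemma 4.

For (b), guess $x_i=1$ with probability $\tilde\pi_i$. By (a), $E|\tilde\pi_i-x_i|\ge(1-\eta)/2-o(1)$. On the other hand, $E|\pi_i-x_i|=2E\{\pi_i(1-\pi_i)\}\le4\eta$. The triangle inequality gives the claim.

For (c), count the indices at which the sampled bit differs from the true $x_i$. For an exact posterior draw, these errors are independent and have probability at most $4\eta<1/8$. Their number is below $m/4$ with probability tending to one. For an efficient sampler applied to $y^\circ$, their number exceeds $m/4$ with probability tending to one. By Lemma 4(b), the same holds when it is applied to $y$. Both draws are conditionally independent of $x$ given $y$, so the difference between these probabilities is at most the expected total variation distance. □

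### 4.3 Gibbs and Metropolis samplers

The last result does not use (OW).

**Theorem 4.** *There are $\beta$, $K$, $\sigma_0$, $c>0$ and a sequence of fields (1), with $n\to\infty$ and $C(\theta)=2+e^\theta$, for which the following holds. Fix $\theta$ and $\sigma\ge\sigma_0$, and draw $y$ from the model. With probability tending to one, every Markov chain whose steps preserve $p(b\mid y,\theta)$ and change at most $n^c$ labels has a starting state from which it remains at total variation distance at least $1/3$ from the posterior for $\exp(n^c)$ steps.*

*Proof.* Apply Theorem 1 with $f$ constant and $r$ a single bit. In the ideal experiment, $r$ is independent of $y$. Let $\mu$ be the posterior, and put

$$
\Omega_j=\{b:D_1(b)=\dots=D_N(b)=j\},\qquad j=0,1.
$$

The coupling gives $E|\mu(\Omega_j)-1/2|\le2^{-N}$. With probability at least $1-2^{1-N/2}$, both $\mu(\Omega_0)$ and $\mu(\Omega_1)$ are therefore within $2^{-N/2}$ of $1/2$. The remaining configurations then have mass at most $2^{1-N/2}$.

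The $D_i$ depend on disjoint sets of sites. A chain that changes fewer than $N$ labels per step must thus visit one of the remaining configurations to pass from $\Omega_0$ to $\Omega_1$. Start it from $\mu(\cdot\mid\Omega_0)$. Its law at every time is at most $3\mu$, so it reaches $\Omega_1$ within $T$ steps with probability at most $6T2^{-N/2}$. The same bound holds for some fixed starting state. Take $T=\lfloor2^{N/4}\rfloor$, use $N\ge n^{1/c_0}$, and choose $c<1/c_0$. □

The proof allows the transition kernel to change from step to step, so it covers systematic scans and block updates.

## 5 Discussion

Under (OW), no general polynomial-time method can compute the maximum likelihood estimate for the models (1)–(2). This remains true when the model is correct, the normalizing factor is known, and the log-likelihood is concave in a reparametrization of its single parameter. A guarantee for SAEM must use more than planarity, bounded ferromagnetic interactions and an observation at every site. Some complexity assumption is unavoidable in Theorem 3(c), because a samplable distribution whose conditional laws are hard to sample yields a one-way function (Impagliazzo and Luby, 1989).

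The loss of information in Theorem 2 is an arbitrarily large constant factor. In the following sense it cannot be more. In any model (1)–(2), put

$$
R=\sum_{i=1}^m\big[1+\sigma^2-\{y(s_i)-2\}^2\big].
$$

Then $E(R\mid b)=\sum_ix_i$. Hence $R-\partial_\theta\log C(\theta)$ is an unbiased estimating function, with slope $-I_c$ and variance at most $I_c+m(4\sigma^2+2\sigma^4)$. Conditioning on all labels outside a set of at least $m/2$ nonadjacent marked sites shows that $I_c\ge c(\beta,K)m$. The information in this estimating function, its squared slope divided by its variance, is therefore at least $c(\beta,K,\sigma)I_c$. Thus, when $C(\theta)$ is tractable, a fixed fraction of the information is always accessible.

Our models are artificial. Their constants are very large, their lattices have holes and many components, and their external fields are specially designed. The results do not cover the homogeneous Potts model on a full rectangle, the estimation of its coupling, or small noise. The third label is essential to the construction, since Step 2 of Lemma 3 needs a label different from both $c$ and $c'$. It would be interesting to know whether a similar gap can occur for a stationary latent field.
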